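\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathop{\mathrm{E}}\nolimits}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{On ultrametric $1$-median selection with noisy distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that distance queries to an ultrametric space receive independent
unbiased answers of relative error at most $\sigma\le 1/10$.
For small $\epsilon$ and sufficiently many points, we show that finding a
$(1+\epsilon)$-approximate $1$-median with probability $1-\epsilon$ has time
and query complexity
$\Theta((1/\epsilon^2+\sigma^2/\epsilon^3)\log(1/\epsilon))$.
So the exponent $3$ in Chang's $O((\log^2(1/\epsilon))/\epsilon^3)$ bound is
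unavoidable at every constant noise level.
We also show that Chang's bound, squared logarithm included, is optimal for
nonadaptive algorithms with exact distances on a class of perturbed
ultrametrics to which Chang's proof applies.
\end{abstract}

\section{Introduction}

A metric $d$ on $[n]=\{1,2,\ldots,n\}$ is an ultrametric if
$d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x$, $y$, $z$.
Write
$$
F_d(x)=\frac1n\sum_{y=1}^n d(x,y).
$$
A $1$-median minimizes $F_d$, and $x$ is a $c$-approximate $1$-median if
$F_d(x)\le c\cdot\min F_d$.
Algorithms learn distances by queries. They are nonadaptive if they fix all
queries before seeing any answer.

In general metric spaces, Indyk~\cite{Ind99,Ind00} finds a
$(1+\epsilon)$-approximate $1$-median in $O(n/\epsilon^2)$ time.
In time independent of $n$, the ratio $2+\epsilon$ is achievable and the ratio
$2-\epsilon$ is not~\cite{Cha12}.
Ultrametrics are easier. The best published bound that we know for them is
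due to Chang:

\begin{theorem}[\cite{Cha19}]\label{thm:chang}
For every $\epsilon>0$, a nonadaptive
$O((\log^2(1/\epsilon))/\epsilon^3)$-time algorithm finds a
$(1+\epsilon)$-approximate $1$-median of an ultrametric space with
probability greater than $1-\epsilon$.
\end{theorem}

The proof shows that an $\epsilon$ fraction of the points are nearly optimal.
It then draws about $1/\epsilon$ candidates and spends about $1/\epsilon^2$
queries on each.
If the candidates were unrelated arms of a bandit, then the product
$1/\epsilon^3$ would be necessary~\cite{MT04,AAKA18}, although adaptivity
would remove the square from the logarithm of the failure
probability~\cite{GS23}.
Bagaria et al.~\cite{BKNZT18} treat $1$-median selection as a bandit problem.
But bandit lower bounds do not carry over to it automatically, because
distances from different candidates are correlated~\cite{BT19}.
In an ultrametric they are often equal.

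This paper determines how far Theorem~\ref{thm:chang} can be improved when
these equalities are blurred.
For $0\le\sigma\le1/10$, a {\em $\sigma$-noisy oracle} for $d$ has, for each
pair $\{x,y\}$, a distribution on $[(1-\sigma)d(x,y),(1+\sigma)d(x,y)]$ with
mean $d(x,y)$. It answers every query, repeated or not, by an independent
draw. The algorithm knows $\sigma$ but not the distributions.
(Arunachaleswaran, De and Kannan~\cite{ADK22} study a different task under
noise, that of reconstructing a whole ultrametric tree from experiments on
triples.)
For $\epsilon\le10^{-4}$, failure probability
$\delta\in[e^{-1/\epsilon},\epsilon]$ and sufficiently large $n$, we prove
that $(1+\epsilon)$-approximation in ultrametric spaces has worst-case time
and query complexity
$$
\Theta\left(\left(\frac1{\epsilon^2}+\frac{\sigma^2}{\epsilon^3}\right)
\log\frac1\delta\right),
$$
with absolute implied constants (Theorems~\ref{thm:lower}
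and~\ref{thm:upper}).
So the exponent of $1/\epsilon$ is $2$ with exact distances, remains $2$
while $\sigma=O(\sqrt\epsilon)$, and is $3$ for every constant $\sigma>0$.
The hard ultrametrics have only three nonzero distances.

Our second result concerns exact queries. Call a metric $d'$ on $[n]$
{\em $(\sigma,\zeta)$-near-ultrametric} if some ultrametric $d$ satisfies
$$
|d'(x,y)-d(x,y)|\le\sigma\, d(x,y)
\quad\text{and}\quad
|F_{d'}(x)-F_d(x)|\le\zeta\, F_d(x)
$$
for all $x$ and $y$.
The algorithm of Theorem~\ref{thm:chang} works on such metrics when
$\zeta\le\epsilon/10$.
For every constant $\sigma\in(0,1/10]$, small $\epsilon$, every $\zeta>0$ and
sufficiently large $n$, we show that nonadaptive algorithms with the same
guarantee on this class need $\Omega((\log^2(1/\epsilon))/\epsilon^3)$
queries. Adaptive ones can save at most one logarithmic factor
(Theorem~\ref{thm:near}).

\section{Lower bounds}

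Throughout the paper, $0<\epsilon\le10^{-4}$, $0\le\sigma\le1/10$ and
logarithms are natural.
Put $\gamma=4\epsilon$.
The next fact is the standard change-of-measure inequality for bandits, where
$\KL$ denotes the Kullback--Leibler divergence.

\begin{fact}[{\cite[Lemma~1]{KCG16}}]\label{fact:kl}
Let an algorithm adaptively draw a bounded number of independent samples from
finitely many sources, $N_e$ of them from source $e$.
Source $e$ has law $\lambda_e$ under hypothesis $0$ and law $\lambda'_e$
under hypothesis $1$.
If an event determined by the run has probability at most $1/2$ under
hypothesis $0$ and at least $1-\delta>3/4$ under hypothesis $1$, then
$$
\sum_e \E_0[N_e]\cdot\KL(\lambda_e\,\|\,\lambda'_e)
\ge\frac12\log\frac1{4\delta}.
$$
\end{fact}

For $n\ge1/\epsilon$, let $s=\lceil3\epsilon n\rceil+1\le5\epsilon n$ and
$m=\lfloor n/(2s)\rfloor\ge1/(10\epsilon)-1$.
Partition $[n]$ into {\em clumps} $C_1,\ldots,C_m$ of size $s$ and a set $P$
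of size at least $n/2$. Put $C_0=\emptyset$.
For $0\le i\le m$ and $x\ne y$, define
$$
d_i(x,y)=
\begin{cases}
1&\text{if $x$ and $y$ lie in the same clump,}\\
2-\gamma&\text{if $x,y\in P\cup C_i$ and they are not both in $C_i$,}\\
2&\text{otherwise.}
\end{cases}
$$
For each $r\ge0$, the relation $d_i(x,y)\le r$ is an equivalence relation.
So $d_i$ is an ultrametric.

\begin{lemma}\label{lem:gap}
For all $i\in[m]$, $x\in C_i$ and $y\notin C_i$,
$$
\frac{F_{d_i}(y)}{F_{d_i}(x)}\ge1+\frac{2\epsilon}{2-3\epsilon}>1+\epsilon.
$$
\end{lemma}
\begin{proof}
We have
$$
2(n-1)-nF_{d_i}(v)=
\begin{cases}
(s-1)+\gamma|P|&\text{if $v\in C_i$,}\\
s-1&\text{if $v$ is in another clump,}\\
\gamma(s-1)+\gamma|P|&\text{if $v\in P$.}
\end{cases}
$$
Both $\gamma|P|$ and $(1-\gamma)(s-1)$ are at least $2\epsilon n$, so
$F_{d_i}(y)\ge F_{d_i}(x)+2\epsilon$.
Also, $s-1\ge3\epsilon n$ gives $F_{d_i}(x)\le2-3\epsilon$.
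\end{proof}

Thus a good point needs two advantages: it must lie in a clump and be close
to $P$. Each advantage is common, but only one clump has both.
The following lemma shows that the clumps must be tested separately, like the
arms in the lower bound of Mannor and Tsitsiklis~\cite{MT04}.

\begin{lemma}\label{lem:clumps}
Suppose that a query to a pair at distance $r$ returns an independent draw
from a distribution $\nu_r$, and let
$\kappa=\KL(\nu_2\,\|\,\nu_{2-\gamma})>0$ and $\delta<1/4$.
If a $q$-query algorithm outputs a point of $C_i$ with probability at least
$1-\delta$ on $d_i$ for every $i\in[m]$, then
$$
q\ge\frac{m-1}{2\kappa}\log\frac1{4\delta}.
$$
\end{lemma}
\begin{proof}
Run the algorithm on $d_0$, and let $q_i$ be its expected number of queries
between $C_i$ and $P$. Then $\sum_{i=1}^m q_i\le q$.
For at least $m-1$ indices $i$, the output lies in $C_i$ with probability at
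most $1/2$.
The metrics $d_0$ and $d_i$ differ only between $C_i$ and $P$.
So Fact~\ref{fact:kl} gives $q_i\kappa\ge\frac12\log\frac1{4\delta}$ for each
such $i$.
\end{proof}

Lemma~\ref{lem:clumps} applies to many kinds of noise. For example, additive
Gaussian noise of variance $\sigma^2$ has $\kappa=8\epsilon^2/\sigma^2$.
We use randomized rounding.
For $\sigma\ge16\epsilon$, put
$$
\theta=\gamma/\sigma\in[40\epsilon,1/4].
$$
Let $\nu_0$ and $\nu_1$ be exact. Let $\nu_2$ and $\nu_{2-\gamma}$ be
supported on $\{2-\sigma,2+\sigma\}$, giving $2-\sigma$ probability $1/2$ and
$(1+\theta)/2$, respectively.
Their means are $2$ and $2-\gamma$, and their errors are at most
$\sigma+\gamma\le\sigma(2-\gamma)$.
So this {\em rounding oracle} is $\sigma$-noisy, and
\begin{equation}\label{eq:kappa}
\kappa=-\frac12\log(1-\theta^2)\le\theta^2=\frac{16\epsilon^2}{\sigma^2}.
\end{equation}

\begin{theorem}\label{thm:lower}
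Let $0<\epsilon\le10^{-4}$, $0\le\sigma\le1/10$ and $0<\delta\le1/10$, and
let $n$ be sufficiently large in terms of $\epsilon$ and $\delta$.
Suppose that a $q$-query algorithm finds a $(1+\epsilon)$-approximate
$1$-median with probability at least $1-\delta$, given any $\sigma$-noisy
oracle for any ultrametric on $[n]$. Then
$q=\Omega((1/\epsilon^2+\sigma^2/\epsilon^3)\log(1/\delta))$.
\end{theorem}
\begin{proof}
If $\sigma\ge16\epsilon$, then Lemmas~\ref{lem:gap}--\ref{lem:clumps} and
Eq.~(\ref{eq:kappa}) give
$q=\Omega((\sigma^2/\epsilon^3)\log(1/\delta))$.
Otherwise $\sigma^2/\epsilon^3\le1/\epsilon^2$.
So it remains to prove $q=\Omega((\log(1/\delta))/\epsilon^2)$ for the exact
oracle. This is the usual biased-coin argument; see,
e.g.,~\cite[Theorem~A.1]{CKP26}.

Give the points independent signs, each equal to an unknown favored sign with
probability $1/2+4\epsilon$.
Distinct points are at distance $1$ if their signs agree and $2$ otherwise,
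which defines an ultrametric.
For large $n$, with probability at least $1-\delta$, at least a
$1/2+2\epsilon$ fraction of the points have the favored sign.
The other points then have average distance at least $4\epsilon$ above the
minimum, which is below $2$.
So the output has the favored sign with probability at least $1-2\delta$.
Simulating the algorithm and reading the sign of its output reveals at most
$2q+1$ signs, each of divergence $O(\epsilon^2)$ between the two hypotheses.
Now apply Fact~\ref{fact:kl}.
\end{proof}

We turn to nonadaptive algorithms. Keep $\sigma\ge16\epsilon$ and put
$\eta=2\theta\le1/2$.
Form $S\subseteq[n]$ by including each point independently with probability
$\eta$. Then, independently for all pairs of distinct points, let
\begin{equation}\label{eq:planted}
d'(x,y)=
\begin{cases}
2-\sigma&\text{with probability }(1+\theta\,|\{x,y\}\cap S|)/2,\\
2+\sigma&\text{otherwise.}
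\end{cases}
\end{equation}
All these distances lie in $[1.9,2.1]$, so $d'$ is a metric.

\begin{lemma}\label{lem:planted}
Fix $\zeta>0$. With probability tending to $1$ as $n\to\infty$, the metric
$d'$ is $(\sigma,\zeta)$-near-ultrametric and all its
$(1+\epsilon)$-approximate $1$-medians lie in $S$.
\end{lemma}
\begin{proof}
Let $\beta=2-\gamma\eta$. For $x\ne y$, put $d(x,y)=\beta-\sigma/2$ if
$x,y\in S$, and $d(x,y)=\beta$ otherwise. This is an ultrametric.
As $\gamma\eta\le\sigma/8$, we have
$|d'(x,y)-d(x,y)|\le13\sigma/8\le\sigma d(x,y)$.

Given $S$, the mean of $d'(x,y)$ is $2-\gamma|\{x,y\}\cap S|$.
Moreover, $\eta\sigma/2=\gamma$.
By Hoeffding's inequality and a union bound, the following therefore holds
with probability $1-o(1)$: we have $|S|=(\eta+o(1))n$, and, uniformly in $x$,
both $F_{d'}(x)$ and $F_d(x)$ are $\beta-\gamma+o(1)$ for $x\in S$ and
$\beta+o(1)$ for $x\notin S$.
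Finally, $\beta/(\beta-\gamma)>1+2\epsilon$.
\end{proof}

\begin{lemma}\label{lem:nonadaptive}
Let $L=\log(1/\epsilon)$. A nonadaptive algorithm making
$q\le L^2/(2^{16}\theta^3)$ queries to the metric in Eq.~(\ref{eq:planted})
outputs a point outside $S$ with probability at least $\sqrt\epsilon/4$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm. Its queries form a fixed graph with at most
$q$ edges, and its output is a function $f({\boldsymbol a})$ of the vector
${\boldsymbol a}$ of answers. For $v\in S$, let
$$
\Lambda_v=\log\frac{\Pr[{\boldsymbol a}\mid S]}
{\Pr[{\boldsymbol a}\mid S\setminus\{v\}]}.
$$
We first show that
\begin{equation}\label{eq:allsmall}
\Pr\left[\forall v\in S,\ \Lambda_v\le L/4\right]\ge\epsilon^{1/4}/2.
\end{equation}

Call a point heavy if its degree exceeds $\Delta=L/(2048\theta^2)$.
There are at most $2q/\Delta\le L/(16\theta)$ heavy points.
As $1-\eta\ge e^{-2\eta}=e^{-4\theta}$, the set $S$ avoids all of them with
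probability at least $e^{-L/4}=\epsilon^{1/4}$.
Condition on any such $S$, and let $v\in S$.
If $v$ is isolated, then $\Lambda_v=0$.
Otherwise $\Lambda_v$ is a sum of at most $\Delta$ independent terms.
Each is the log-likelihood ratio of a coin of bias $(1+(j+1)\theta)/2$
against one of bias $(1+j\theta)/2$, where $j\in\{0,1\}$.
Such a term lies in $[-2\theta,2\theta]$. Its mean is a KL divergence, which
is at most the $\chi^2$-divergence $\theta^2/(1-j^2\theta^2)\le2\theta^2$.
So $\Lambda_v$ has mean at most $2\theta^2\Delta<L/8$, and by Hoeffding's
inequality,
$$
\Pr\left[\Lambda_v>L/4\mid S\right]
\le\exp\left(-\frac{2(L/8)^2}{16\theta^2\Delta}\right)=\epsilon^4.
$$
At most $2q$ points are not isolated, and $2q\epsilon^4<1/2$.
This proves Eq.~(\ref{eq:allsmall}).

Let $W$ be the set of outcomes $(S,{\boldsymbol a})$ with
$f({\boldsymbol a})\in S$ and $\Lambda_{f({\boldsymbol a})}\le L/4$, and let
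$p=\Pr[f({\boldsymbol a})\notin S]$.
By Eq.~(\ref{eq:allsmall}), $p+\Pr[W]\ge\epsilon^{1/4}/2$.
The map
$(S,{\boldsymbol a})\mapsto(S\setminus\{f({\boldsymbol a})\},{\boldsymbol a})$
sends $W$ injectively into the outcomes whose output is outside the planted
set. The probability of an outcome in $W$, divided by that of its image, is
$$
\frac{\eta}{1-\eta}\cdot e^{\Lambda_{f({\boldsymbol a})}}\le\epsilon^{-1/4}.
$$
Hence $\Pr[W]\le\epsilon^{-1/4}p$, and so $p\ge\sqrt\epsilon/4$.
\end{proof}

Lemma~\ref{lem:nonadaptive} explains both logarithms in
Theorem~\ref{thm:chang}. One is needed to make some point of $S$ heavy, and
the other is needed to recognize that point.

\begin{theorem}\label{thm:near}
Let $0<\epsilon\le10^{-4}$, $16\epsilon\le\sigma\le1/10$ and $\zeta>0$, and
let $n$ be sufficiently large in terms of these parameters.
Consider finding, with exact queries and probability at least $1-\epsilon$, a
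$(1+\epsilon)$-approximate $1$-median of any
$(\sigma,\zeta)$-near-ultrametric on $[n]$.
\begin{enumerate}
\item[(i)] Every algorithm needs
$\Omega(\sigma^2(\log(1/\epsilon))/\epsilon^3)$ queries.
\item[(ii)] Every nonadaptive algorithm needs
$\Omega(\sigma^3(\log^2(1/\epsilon))/\epsilon^3)$ queries.
\item[(iii)] If $\zeta\le\epsilon/10$, then the nonadaptive
$O((\log^2(1/\epsilon))/\epsilon^3)$-time algorithm of~\cite{Cha19}, run with
parameter $\epsilon/10$, solves the problem.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $i\in[m]$ and obtain $d'_i$ from $d_i$ by replacing each
distance with one answer of the rounding oracle.
A triangle in $d'_i$ either has three sides equal to $1$, or has all sides in
$[1,2.1]$ and at least two in $[1.9,2.1]$. So $d'_i$ is a metric.
By Hoeffding's inequality, with probability $1-o(1)$, all average distances
change by $o(1)$.
Then $d'_i$ is $(\sigma,\zeta)$-near-ultrametric. Its
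$(1+\epsilon)$-approximate $1$-medians lie in $C_i$ because the margin in
Lemma~\ref{lem:gap} does not depend on $n$.
Exact queries to $d'_i$ can be simulated by storing the answers of the
rounding oracle. Apply Lemma~\ref{lem:clumps} with $\delta=2\epsilon$, and
Eq.~(\ref{eq:kappa}).

For (ii), Lemma~\ref{lem:planted} forces the algorithm to output a point of
$S$ with probability at least $1-2\epsilon>1-\sqrt\epsilon/4$. Apply
Lemma~\ref{lem:nonadaptive}.

For (iii), we only need to trace the proof in~\cite{Cha19}. Put
$\alpha=\epsilon/10$.
By~\cite[Lemma~3]{Cha19}, at least $\alpha n$ points are
$(1+2\alpha)$-approximate for the underlying ultrametric. They are
$((1+2\alpha)(1+\zeta)/(1-\zeta))$-approximate for the input, and one of them
is a candidate with probability greater than $1-\alpha$.
The choice among the candidates~\cite[Lemma~5]{Cha19} is valid in every
metric space. It loses a further factor of $1+\alpha$ and fails with
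probability less than $\alpha$. The resulting ratio is below $1+\epsilon$.
\end{proof}

\section{Algorithm}

This section matches Theorem~\ref{thm:lower}.
Fix an ultrametric $d$ on $[n]$, where $n\ge2$, and a $\sigma$-noisy oracle
for it. Let $\OPT$ be a $1$-median, $F=F_d$ and $r^*=F(\OPT)$.
Write $B(x,r)=\{y\mid d(x,y)\le r\}$ and $\mu(Y)=|Y|/n$.
We often use that $d(x,y)>d(x,x')$ implies $d(x',y)=d(x,y)$.

A $\sigma$-noisy oracle is also $\sigma'$-noisy for $\sigma'\ge\sigma$, and
the desired bound has the same order for all $\sigma\le\sqrt\epsilon$.
So we may assume that $1/\epsilon$ and $1/\sigma$ are integers and that
$\sqrt\epsilon\le\sigma\le1/10$. For $0<\delta<1$, let
$$
g=\left\lceil c_0\log\frac1{\epsilon\delta}\right\rceil,\qquad
h=\frac{6g}\epsilon,\qquad
k=\left\lceil\frac{\sigma^2}{\epsilon^2}\right\rceil\ge\frac1\epsilon,
$$
where $c_0$ is a large absolute constant.
``With high probability'' means with failure probability at most
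$(g/\epsilon)^{O(1)}e^{-\Omega(g)}$, which is at most $\delta/4$ by the choice
of $c_0$. The algorithm has four stages. The analysis of each stage is
conditional on the outcomes, assumed successful, of the earlier ones.

The plan is to let nearby candidates share their samples. Noise biases the
shared estimates. We cancel the bias with a correction of range $O(\sigma)$,
so that only the correction has to be sampled for each candidate.

The first stage finds the scale. Pick $z_1,\ldots,z_g$ independently and
uniformly from $[n]$. Query each $z_j$ against $g$ fresh uniform points, and
let $(1-\sigma)R_j$ be the $\lceil3g/4\rceil$th smallest answer.
Let $(z,R)$ be a pair $(z_j,R_j)$ with the least $R_j$.

\begin{lemma}\label{lem:scale}
With high probability, $\mu(B(z,R))\ge2/3$, $0<R\le8r^*$ and
$d(z,\OPT)\le2R$.
\end{lemma}
\begin{proof}
Let $\rho_j$ be the least radius with $\mu(B(z_j,\rho_j))\ge2/3$.
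Fewer than $2n/3$ points are at distance less than $\rho_j$ from $z_j$.
By Hoeffding's inequality, with high probability, fewer than $3g/4$ of the
samples for $z_j$ are such points, for every $j$.
At least $3g/4$ samples are within distance $R_j$ of $z_j$, so
$R_j\ge\rho_j$. This gives the first claim, and $R>0$ because $n\ge2$.

By Markov's inequality, $\mu(B(\OPT,6r^*))\ge5/6$.
With high probability, this ball contains some $z_j$ and at least $3g/4$ of
its samples. The ball has diameter at most $6r^*$, so
$R\le6r^*(1+\sigma)/(1-\sigma)\le8r^*$.

Finally, suppose that $D=d(z,\OPT)>R$.
Then $d(\OPT,y)-d(z,y)$ is at least $D-R$ for $y\in B(z,R)$ and at least $-D$
for all $y$. Hence $0\ge F(\OPT)-F(z)\ge2(D-R)/3-D/3$, that is, $D\le2R$.
\end{proof}

Rescale distances and answers so that $R=1/5$. Then $r^*\ge1/40$.
Answers for pairs at distance at most $1$ now have additive error at most
$\sigma$, and an answer of at most $1-\sigma$ can come only from such a pair.
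Let $\rho$ be the least radius with $\mu(B(\OPT,\rho))\ge\epsilon$.
As $B(\OPT,2/5)=B(z,2/5)$, we have $\rho\le2/5$.

To {\em draw a witness}, pick a uniform $y\in[n]$ and query $(z,y)$.
Call the witness {\em near}, and set $\chi=1$, if the answer is at most
$4/5$. Otherwise set $\chi=0$.
Let $u\in B(z,2/3)$.
If $\chi=1$, then $d(z,y)\le8/9$ and so $d(u,y)\le8/9$.
If $\chi=0$, then $d(z,y)>8/11>2/3$ and so $d(u,y)=d(z,y)$.
Define
$$
\Gamma(u)=\E\left[\chi\cdot(1-d(u,y))\right].
$$
Then $F(u)+\Gamma(u)=\E[\chi+(1-\chi)d(z,y)]$ does not depend on $u$.
Therefore,
\begin{equation}\label{eq:gain}
F(u)-r^*=\Gamma(\OPT)-\Gamma(u)\qquad\text{for all }u\in B(z,2/3).
\end{equation}

The second stage groups the candidates.
Pick $u_1,\ldots,u_h$ independently and uniformly from $[n]$.
Form a multigraph $G$ on $[h]$ from $2h^2/g$ independent uniform pairs
$(i,j)\in[h]^2$, and query $(u_i,u_j)$ for each.
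The {\em levels} are $\sigma,2\sigma,\ldots,1$.
An edge is {\em present} at level $t$ if its answer is at most $t-2\sigma$.
Let $N(i,t)$ be the connected component of $i$ among the edges present at
level $t$, and put $H(x,r)=\{j\in[h]\mid d(x,u_j)\le r\}$.
By the ultrametric inequality, every edge inside a set $H(x,t-3\sigma)$ is
present at level $t$, and
\begin{equation}\label{eq:component}
N(i,t)\subseteq H(u_i,t-\sigma).
\end{equation}

Also query $(z,u_i)$ for each $i$. Call $i$ {\em eligible} if this answer is
at most $3/5$ and $|N(i,1)|\ge g$. In that case $u_i\in B(z,2/3)$.
For eligible $i$, let $t_i$ be the least level with $|N(i,t_i)|\ge g$, and
call the levels $t\ge t_i+2\sigma$ {\em active} for $i$.
Call $i$ {\em good} if it is eligible, $d(\OPT,u_i)\le\rho$ and
$t_i\le\rho+4\sigma$.
For real $r$, put $M_i(r)=\max\{\epsilon,\mu(B(u_i,r))\}$.

\begin{lemma}\label{lem:groups}
With high probability, at least $2g$ indices are good, and
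$|N(i,t)|\ge hM_i(t-3\sigma)/6$ for every eligible $i$ and every level $t$
active for $i$.
\end{lemma}
\begin{proof}
Consider $B(\OPT,\rho)$ and the balls $B(u_i,t-3\sigma)$ for $i\in[h]$ and
levels $t\ge3\sigma$.
Given the center of such a ball $B$, the number of $j$ with $u_j\in B$
stochastically dominates a binomial variable with parameters $h$ and
$\mu(B)$.
By the Chernoff bound, with high probability, this number is at least
$h\mu(B)/2\ge3g$ for each of these balls with $\mu(B)\ge\epsilon$.

Condition on $u_1,\ldots,u_h$. Let $H$ be the index set of one such ball, and
let $b=|H|\ge3g$. We claim that, except with probability $e^{-g}$, the induced
graph $G[H]$ has a {\em giant} component, meaning one that misses fewer than
$g$ vertices of $H$.
If it has none, then $H$ splits into two parts of size at least $g$ with no
edge between them. Indeed, take a component of size at least $g$ if there is
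one, and otherwise collect components until their union first has size at
least $g$.
A random pair crosses a given split whose smaller part has size $\ell$ with
probability at least $\ell b/h^2$. Also,
$\binom b\ell\le(eb/g)^\ell\le e^{\ell b/g}$.
So such a split exists with probability at most
$$
\sum_{\ell\ge g}e^{\ell b/g}\,e^{-2\ell b/g}
\le\sum_{\ell\ge g}e^{-3\ell}\le e^{-g}.
$$
Assume from now on that all these giant components exist.

The giant component for $B(\OPT,\rho)$ has more than $2g$ vertices.
Its edges are present at the least level $t\ge\rho+3\sigma$, and
$t\le\rho+4\sigma<1$.
Each of its vertices $i$ has $d(z,u_i)\le2/5$. So all of them are good.

Now let $t$ be active for an eligible $i$.
Then $|N(i,t)|\ge g=h\epsilon/6$, which suffices unless
$\mu(B(u_i,t-3\sigma))>\epsilon$.
In that case let $H=H(u_i,t-3\sigma)$.
By Eq.~(\ref{eq:component}), $N(i,t_i)\subseteq H$.
Having at least $g$ vertices, $N(i,t_i)$ meets the giant component of $G[H]$.
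So $N(i,t)$ contains that component, whose size is at least
$2|H|/3\ge hM_i(t-3\sigma)/3$.
\end{proof}

Let $i$ be eligible, $j\in N(i,t)$ and $y$ a near witness.
By Eq.~(\ref{eq:component}), $d(u_j,y)\le\max\{t-\sigma,d(u_i,y)\}\le1$, and
$d(u_j,y)=d(u_i,y)$ whenever $d(u_i,y)>t-\sigma$. Hence every answer to
$(u_j,y)$ is
\begin{equation}\label{eq:proxy}
\text{at most $t$ if $d(u_i,y)\le t-\sigma$,}\qquad
\text{greater than $t$ if $d(u_i,y)>t+\sigma$.}
\end{equation}
In other words, $u_j$ can stand in for $u_i$ at level $t$ unless $d(u_i,y)$
is within $\sigma$ of $t$.

The third stage shares samples. For each $j\in[h]$, draw $k$ fresh witnesses
$y$ and query $(u_j,y)$ for each. Let $\hat p_j(t)$ be the fraction of them
that are near and whose answer to $(u_j,y)$ is at most $t$.
For eligible $i$, compute
\begin{equation}\label{eq:shared}
\hat A_i=\sigma\sum_{t\text{ active for }i}\ \frac1{|N(i,t)|}
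\sum_{j\in N(i,t)}\hat p_j(t).
\end{equation}
Let $A_i$ be the expectation of $\hat A_i$ over this stage.

\begin{lemma}\label{lem:shared}
With high probability, $|\hat A_i-A_i|\le\epsilon$ for all eligible $i$.
\end{lemma}
\begin{proof}
Fix $i$ and put $w_t=\sqrt{M_i(t+\sigma)/M_i(t-3\sigma)}\ge1$.
For active $t$, the inner average in Eq.~(\ref{eq:shared}) is an average of
$k|N(i,t)|$ independent indicators. By Eq.~(\ref{eq:proxy}), each has mean at
most $M_i(t+\sigma)$.
By Lemma~\ref{lem:groups}, the average has variance at most $6w_t^2/(hk)$.

Divide the levels into four classes according to $t/\sigma$ modulo $4$.
Within a class the product of the $w_t$ telescopes, so
$\sum(w_t-1)\le\prod w_t\le1/\sqrt\epsilon$.
Summing over all levels,
$$
\sigma\sum_t w_t\le1+\frac{4\sigma}{\sqrt\epsilon}
\le\frac{5\sigma}{\sqrt\epsilon}.
$$
The standard deviation of a sum is at most the sum of the standard
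deviations. Therefore,
$$
\mathop{\mathrm{Var}}\hat A_i\le\frac6{hk}\cdot\frac{25\sigma^2}\epsilon
\le\frac{25\epsilon^2}g.
$$
When grouped by witness, $\hat A_i$ is a sum of $hk$ independent terms. They
lie in $[0,1/(gk)]\subseteq[0,\epsilon/g]$ because there are $1/\sigma$
levels and $|N(i,t)|\ge g$ at the active ones.
Bernstein's inequality gives
$\Pr[|\hat A_i-A_i|>\epsilon]\le2e^{-g/51}$.
Take a union bound over $i$.
\end{proof}

Procedure {\sf pull} in Fig.~\ref{fig:pull} adds the correction to
$\hat A_i$. Let $m_i$ be the mean of {\sf pull}$(i)$, given the first three
stages.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE Draw a witness $y$, and return $\hat A_i$ if it is not near;
\STATE $a\leftarrow$ the answer to a query $(u_i,y)$;
\STATE For active $t$, define $X_t=1$ if $t>a+2\sigma$ and $X_t=0$ if
$t<a-2\sigma$;
\FOR{each active $t$ with $|t-a|\le2\sigma$}
\STATE Pick $j\in N(i,t)$ uniformly and query $(u_j,y)$;
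\STATE $X_t\leftarrow1$ if the answer is at most $t$, and $X_t\leftarrow0$
otherwise;
\ENDFOR
\RETURN $\hat A_i+1-\max\{a,t_i-6\sigma\}-\sigma\sum_{t\text{ active}}X_t$;
\end{algorithmic}
\caption{Procedure {\sf pull}$(i)$ for an eligible $i$}
\label{fig:pull}
\end{figure}

\begin{lemma}\label{lem:pull}
For eligible $i$, {\sf pull}$(i)$ makes at most seven queries and returns a
value in $[\hat A_i-3\sigma,\hat A_i+8\sigma]$.
Moreover, $m_i\le\Gamma(u_i)+\epsilon$, and
$m_i\ge\Gamma(\OPT)-2\epsilon$ if $i$ is good.
\end{lemma}
\begin{proof}
The loop runs at most five times.
For a near witness, $a\le1$, so $b=\max\{a,t_i\}$ lies in $(0,1]$.
Levels above $b+2\sigma$ are active and have $X_t=1$.
Levels below $b-2\sigma$ are inactive or have $X_t=0$.
So $\sigma\sum X_t\in[1-b-2\sigma,1-b+3\sigma]$.
As $\max\{a,t_i-6\sigma\}\in[b-6\sigma,b]$, the range follows.

For a near witness, $|a-d(u_i,y)|\le\sigma$. By Eq.~(\ref{eq:proxy}), the
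values set in line~3 are therefore exactly those that lines~5--6 would have
produced. Hence $\E[\chi\sigma\sum X_t]=A_i$, and
$$
m_i=\hat A_i-A_i+\Gamma'_i,\qquad\text{where}\quad
\Gamma'_i=\E\left[\chi\cdot\left(1-\max\{a,t_i-6\sigma\}\right)\right].
$$
Given the witness, $a$ has mean $d(u_i,y)$. So $\Gamma'_i\le\Gamma(u_i)$.

Let $i$ be good, so that $t_i-6\sigma\le\rho-2\sigma$, and fix a near witness
$y$. If $d(u_i,y)\ge\rho-\sigma$, then $\max\{a,t_i-6\sigma\}=a$.
Otherwise this maximum is at most $\rho$.
In both cases its conditional mean is at most
$$
\max\{\rho,d(u_i,y)\}\le\max\{\rho,d(\OPT,y)\}.
$$
The right-hand side exceeds $d(\OPT,y)$ by at most $\rho<1$, and only when
$d(\OPT,y)<\rho$. That event has probability less than $\epsilon$.
So $\Gamma'_i\ge\Gamma(\OPT)-\epsilon$.
Lemma~\ref{lem:shared} now gives both bounds on $m_i$.
\end{proof}

By Lemma~\ref{lem:pull}, what remains is a bandit problem whose rewards have
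range $O(\sigma)$. The fourth stage solves it with median elimination, which
we apply to random groups of arms as Ren, Liu and Shroff~\cite{RLS19} do.

\begin{fact}[Median elimination~\cite{EMM06}]\label{fact:me}
Given $\ell$ arms with rewards in $[0,1]$ and $0<\alpha<1$, one can find,
with probability at least $3/4$, an arm whose mean is within $\alpha$ of the
largest. This takes $O(\ell/\alpha^2)$ pulls and time in the worst case.
\end{fact}

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE Run the first three stages, returning any point if $R=0$ or if no
index is eligible;
\STATE $i^*\leftarrow$ an eligible index with the largest $\hat A_i$;
\STATE In the list $(1,2,\ldots,h)$, replace by $i^*$ every $i$ that is
ineligible or has $\hat A_i<\hat A_{i^*}-11\sigma$;
\FOR{$g$ independent rounds}
\STATE Pick $6/\epsilon$ entries of the list independently and uniformly;
\STATE Select a finalist among them by median elimination on {\sf pull}, with
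additive accuracy $\epsilon$;
\ENDFOR
\STATE Call {\sf pull} $gk$ times on each finalist;
\RETURN $u_i$ for a finalist $i$ with the largest average;
\end{algorithmic}
\caption{Algorithm {\sf noisy median}}
\label{fig:main}
\end{figure}

In measuring time, we charge one unit for a query, a random index, or an
arithmetic operation (including rounding to an integer).

\begin{lemma}\label{lem:main}
Algorithm {\sf noisy median} in Fig.~\ref{fig:main} runs in $O(hk+g^2k)$
time. With probability at least $1-\delta$, it returns a
$(1+240\epsilon)$-approximate $1$-median.
\end{lemma}
\begin{proof}
By the range in Lemma~\ref{lem:pull}, line~3 never replaces an eligible index
by one of smaller mean.
So at least $2g=\epsilon h/3$ entries of the list have mean at least
$\Gamma(\OPT)-2\epsilon$.
All pulls of all entries lie in the known interval
$[\hat A_{i^*}-14\sigma,\hat A_{i^*}+8\sigma]$.
Thus line~6 is an instance of Fact~\ref{fact:me} with
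$\alpha=\epsilon/(22\sigma)$.
Each round produces a finalist of mean at least $\Gamma(\OPT)-3\epsilon$ with
probability at least $(1-e^{-2})\cdot3/4>1/2$.
By Hoeffding's inequality, each average in line~8 is within $\epsilon$ of its
mean except with probability $2e^{-g/242}$.
So, with high probability, the selected $i$ has
$m_i\ge\Gamma(\OPT)-5\epsilon$.
By Lemma~\ref{lem:pull} and Eq.~(\ref{eq:gain}),
$$
F(u_i)\le r^*+6\epsilon\le(1+240\epsilon)\,r^*.
$$
Each of the four stages fails with probability at most $\delta/4$.

The first stage takes $O(g^2)$ time.
In the second, bucket the edges by the first level at which they are present.
Obtain the components at each level by a graph search on the new edges, with
the previous components contracted. This lists all components at all levels
in $O(h^2/g+h/\sigma)$ time.
In the third stage, bucketing gives all $\hat p_j(t)$ in $O(hk+h/\sigma)$
time. Computing one average for each component at each level then gives all
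$\hat A_i$ in $O(h/\sigma)$ time.
A call to {\sf pull} takes $O(1)$ time, since the levels in its line~3 need
only be counted.
So the fourth stage takes $O(gk/\epsilon+g^2k)$ time.
Finally, $h/g=6/\epsilon\le6k$ and $1/\sigma\le k$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le10^{-4}$, $0\le\sigma\le1/10$ and
$e^{-1/\epsilon}\le\delta\le\epsilon$.
Given a $\sigma$-noisy oracle for an ultrametric on $[n]$, a
$(1+\epsilon)$-approximate $1$-median can be found with probability at least
$1-\delta$ in time
$$
O\left(\left(\frac1{\epsilon^2}+\frac{\sigma^2}{\epsilon^3}\right)
\log\frac1\delta\right).
$$
For sufficiently large $n$, this is optimal up to an absolute constant
factor, even if only queries are counted.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} with $\epsilon'=1/\lceil240/\epsilon\rceil$ and
$\sigma'=1/\lfloor1/\max\{\sigma,\sqrt{\epsilon'}\}\rfloor$ in place of
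$\epsilon$ and $\sigma$.
The range of $\delta$ gives $g=O(\log(1/\delta))=O(1/\epsilon)$, so the time
is $O(gk/\epsilon)$ with $k=O((\epsilon+\sigma^2)/\epsilon^2)$.
Optimality is Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
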